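# SHARP LIMITS OF SEPARABLE GLOBAL OPTIMALITY CONDITIONS FOR POLYNOMIAL INTEGER PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quan, Wu and Li certify a global minimizer of a separable polynomial plus a quadratic form over $\{0,\dots,J\}^n$ by a separable abstract subgradient whose terms of degree at most two are free. We determine what is gained by freeing the terms of degree at most $d$. For fixed nonzero cross terms and even $d$ with $2\le d\le 2J$, the largest duality gap over all separable parts has order $J/\log\frac{2J+2+d}{2J+2-d}$. It is thus still of order $J/\log J$ at $d=2J$, and it first vanishes at $d=2J+2$. For quadratic objectives the threshold is the same, and the order is $J+J^2/d^2$ when $d\le J$. We also characterize the problems that have a certificate of some degree.

*Mathematics Subject Classification.* Primary: 90C10, 90C46; Secondary: 41A10, 41A17.

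*Key words and phrases.* Global optimality conditions, polynomial integer programming, abstract convexity, duality gap, one-sided approximation.

## 1. Introduction

We study the problem

$$(POP)_I\qquad \min\ f(x)=\sum_{i=1}^n\sum_{j=3}^m b_i^{(j)}x_i^j+\frac12x^TAx+a^Tx\quad\text{s.t.}\quad x\in U=\{0,1,\dots,J\}^n,$$

where $n\ge2$, $J\ge1$ and $A=(a_{ij})$ is symmetric.

Quan, Wu and Li [14] obtained a sufficient global optimality condition $[SC1]$ for this problem, extending conditions for quadratic problems in [4, 10]. They look for a separable polynomial $l$ such that the given point minimizes $l$ over $U$ and minimizes $f-l$ over $\mathbb R^n$. The terms of $l$ of degree above two are copied from $f$, and the others are free. The condition is also necessary when $A$ is diagonal, but not in general.

Closely related decompositions underlie the relaxation of Buchheim and Wiegele [6]. Over $\mathbb R^n$, Ahmadi, Dibek and Hall [1] showed that a nonnegative separable plus quadratic polynomial need not split into a nonnegative separable part and a nonnegative quadratic. On the other hand, integrality can be enforced by separable penalties [12], and certificates with multivariate multipliers are complete on a grid [11]. For continuous variables, finite-dimensional families of separable dual functions were studied in [3, 8], where approximation theory gives upper bounds on the error, such as $O(1/d)$ for polynomials of degree $d$. We know of no earlier sharp estimate for separable certificates of growing degree on an integer grid.

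Our aim is to find the limit of the method of [14]. We free all terms of $l$ of degree at most $d$, and we allow $f-l$ to be minimized exactly over $\mathbb R^n$. That task is NP-hard already for $d=4$ [1], so our upper bounds are not algorithmic claims, while our lower bounds apply to every way of carrying it out.

Let $\Gamma_d(A)$ be the supremum of the resulting duality gap over all problems $(POP)_I$, of any degree $m$, whose matrix agrees with $A$ off the diagonal. Call $A$ *balanced* if there are signs $\epsilon_i=\pm1$ with $\epsilon_i\epsilon_ja_{ij}\le0$ for $i\ne j$. Every matrix whose graph is a forest is balanced. Put

$$\nu(A)=\sum_{i<j}|a_{ij}|,\qquad \nu_0(A)=\begin{cases}\nu(A),&A\text{ balanced},\\ \max_{i<j}|a_{ij}|,&\text{otherwise.}\end{cases}$$

Our main result, Theorem 3.1, states that for even $d$ with $2\le d\le2J$,

$$\frac{c\,\nu_0(A)\,J}{\log\frac{2J+2+d}{2J+2-d}}\ \le\ \Gamma_d(A)\ \le\ \frac{C\,\nu(A)\,J}{\log\frac{2J+2+d}{2J+2-d}},$$

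with absolute constants $c,C>0$. Odd degrees add nothing. For quadratic objectives the worst gap stalls at order $J$ throughout $\sqrt J\le d\le J$, and it stays positive up to $d=2J+1$. Consequently, for every non-diagonal $A$, degree exactly $2J+2$ is needed to certify all unique minimizers. For two variables we also bound what any finite-dimensional family of separable functions can achieve.

The proofs reduce the gap to a problem in one variable: find a polynomial that lies above $|x-t|$ on the real line and is close to it on the grid. The order $J/d$ for $d\le J$ agrees with Bernstein's theorem on $|x|$ [5]. The logarithm comes from polynomials bounded on equally spaced points. Rakhmanov [15] found a logarithm of this kind in their size between the points, and Propositions 1 and 2 are elementary counterparts for the derivative. Propositions 3 and 4 adapt classical ideas from the moment problem: the Weyl circle estimate [2] and moment matching through Krylov spaces [9].

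Section 2 defines the conditions and reduces their gaps to one variable. Section 3 proves the bounds and the exactness criterion. Section 4 gives three examples.

## 2. Preliminary

Let $G=\{0,\dots,J\}$. We write $\mathcal P_d$ for the real univariate polynomials of degree at most $d$, $T_k$ for the Chebyshev polynomial of degree $k$, and $\operatorname{dist}(x)$ for the distance from $x\in\mathbb R$ to $[0,J]$. The letters $c,C$ denote positive absolute constants that may change from line to line. Additive constants in $f$ play no role. Write

$$f(x)=\sum_{i=1}^np_i(x_i)+q(x),\qquad q(x)=\sum_{i<j}a_{ij}x_ix_j,\qquad f^*=\min_Uf.$$

**Conditions of degree $d$.** For $d\ge2$ let

$$L_d=\Big\{\sum_i(p_i-h_i)(x_i)\ \Big|\ h_1,\dots,h_n\in\mathcal P_d\Big\}.$$

For this class, the subdifferential and normal cone condition of [14] at $\bar x\in U$ reads

$$[SC]_d\qquad\text{for some }l\in L_d,\ \bar x\text{ minimizes }f-l\text{ over }\mathbb R^n\text{ and }l\text{ over }U.$$

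The proof of [14, Theorem 3.1] shows that $[SC]_2$ is equivalent to $[SC1]$.

**Duality gaps.** Each $l\in L_d$ gives the lower bound $v(l)=\min_Ul+\inf_{\mathbb R^n}(f-l)$ on $f^*$. Define

$$\operatorname{gap}_d(f)=f^*-\sup_{l\in L_d}v(l).$$

Then $\Gamma_d(A)$ is the supremum of $\operatorname{gap}_d(f)$ over all polynomials $p_1,\dots,p_n$. Let $\Gamma_d^Q(A)$ be the supremum over $p_1,\dots,p_n\in\mathcal P_2$.

**Lemma 2.1.**

(i) *$[SC]_d$ holds at $\bar x$ if and only if $\bar x$ is a global minimizer and $v(l)=f^*$ for some $l\in L_d$. Such an $l$ certifies every global minimizer.*

(ii) *Degrees $2k$ and $2k+1$ give the same condition and the same gap.*

(iii) *Let $\bar x$ be a global minimizer and $\eta>0$. Adding $\eta\|x-\bar x\|^2$ to $f$ makes $\bar x$ the only global minimizer and changes the gap by at most $\eta nJ^2$.*

*Proof.* For $x\in U$, the equality $f(x)=v(l)$ holds exactly when $x$ attains both terms of $v(l)$. This gives (i). If $f-l=\sum h_i+q$ is bounded below, no $h_i$ has odd degree greater than one, which gives (ii). For (iii), add the same term to $l$. This leaves $f-l$ and $f^*$ unchanged and moves $\min_Ul$ by at most $\eta nJ^2$. □

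For upper bounds we replace each $p_i$ by a convex function. Let $r_i=\sum_{j\ne i}|a_{ij}|$. The range $I_i$ of $-\partial_iq$ on $[0,J]^n$ is an interval of length $Jr_i$. Let $\check p_i$ be the lower convex envelope on $[0,J]$ of the values of $p_i$ on $G$, and put

$$\chi_i(u)=\max_{\sigma\in I_i}\sigma u,\qquad \varphi_i(x)=\min_{0\le y\le J}\{\check p_i(y)+\chi_i(x-y)\}\quad(x\in\mathbb R).$$

Then $\varphi_i\le p_i$ on $G$. The slopes of the infimal convolution $\varphi_i$ are those of $\check p_i$ clipped to $I_i$, where $\check p_i$ is given slope $-\infty$ to the left of $0$ and $+\infty$ to the right of $J$. Hence

$$\varphi_i(x)=\text{an affine function}+\sum_{t\in G}c_{it}|x-t|,\qquad c_{it}\ge0,\quad\sum_tc_{it}=\frac{Jr_i}2.\tag{1}$$

**Lemma 2.2.** *Suppose that $h_i\in\mathcal P_d$ satisfies $h_i\ge\varphi_i+\frac12r_i\operatorname{dist}^2$ on $\mathbb R$ and $h_i\le p_i+\varepsilon_i$ on $G$, for each $i$. Then $\operatorname{gap}_d(f)\le\sum_i\varepsilon_i$.*

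*Proof.* Let $y\in[0,J]^n$. Choose independent $G$-valued random variables $Y_i$ with $\mathbb EY_i=y_i$ and $\mathbb Ep_i(Y_i)=\check p_i(y_i)$. Since $q$ is multilinear,
$$\sum_i\check p_i(y_i)+q(y)=\mathbb Ef(Y)\ge f^*.$$
For $x,y\in[0,J]^n$, changing one coordinate at a time gives $q(y)-q(x)\le\sum_i\chi_i(x_i-y_i)$. Therefore $\sum_i\varphi_i(x_i)+q(x)\ge f^*$ on $[0,J]^n$.

Now write $x\in\mathbb R^n$ as $y+e$, where $y$ is the nearest point of $[0,J]^n$. Then $\varphi_i(x_i)=\varphi_i(y_i)+\chi_i(e_i)$ and

$$q(x)=q(y)+e^T\nabla q(y)+q(e)\ge q(y)-\sum_i\chi_i(e_i)-\frac12\sum_ir_ie_i^2.$$

So $l=\sum(p_i-h_i)$ satisfies $f-l\ge f^*$ on $\mathbb R^n$ and $l\ge-\sum\varepsilon_i$ on $U$. □

Since $T_k(1+u)\ge1+k^2u$ for $u\ge0$, the polynomial $\Theta(x)=T_k(2x/J-1)^2$ satisfies

$$\operatorname{dist}\le\frac{J}{4k^2}\Theta\ \text{ and }\ \operatorname{dist}^2\le\frac{J^2}{4k^4}\Theta\ \text{ on }\mathbb R,\qquad\Theta\le1\ \text{ on }G.\tag{2}$$

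For lower bounds we use problems in two variables. Let $t\in G$, and let $\omega$ be a polynomial with $\omega(0)=0$ and $\omega(j)\ge|j|$ for $j\in G-t$. Put

$$g_\omega(x,y)=\frac J2\,\omega(z)+z\Big(\frac J2-y\Big),\qquad z=x-t.$$

Its cross term is $-xy$, and its minimum over $G^2$ is $0$.

**Lemma 2.3.** *If $\operatorname{gap}_d(g_\omega)<J\varepsilon/2$, then some $H\in\mathcal P_d$ satisfies $H(z)\ge|z|$ on $\mathbb R$ and $H\le\omega+\varepsilon$ on $G-t$.*

*Proof.* Take $l$ with $v(l)>-J\varepsilon/2$. Write $l=\frac J2(\omega-H)(z)-K(y)$ with $H,K\in\mathcal P_d$. Adding constants to $H$ and $K$ does not change $v(l)$, so we may assume that $\max_GK=0$ and $\inf(g_\omega-l)=0$. Then $v(l)=\frac J2\min_{G-t}(\omega-H)$, which gives the upper bound on $H$. Putting $y=0$ and $y=J$ in $g_\omega-l\ge0$ gives $H(z)\ge|z|$. □

**Lemma 2.4.** *For every $A$ and every $g=g_\omega$, we have $\Gamma_d(A)\ge\frac12\nu_0(A)\operatorname{gap}_d(g)$. If $\omega\in\mathcal P_2$, the same bound holds for $\Gamma_d^Q(A)$.*

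*Proof.* The substitution $x_i\mapsto J-x_i$ preserves gaps and reverses the signs of $a_{ij}$, $j\ne i$.

If $A$ is balanced, we may thus assume that $a_{ij}\le0$ for $i\ne j$. Split the indices into two classes $S,S'$ such that $W=\sum_{i\in S,j\in S'}|a_{ij}|\ge\nu(A)/2$. Put

$$f=\sum_{i\in S,\,j\in S'}|a_{ij}|\,g(x_i,x_j)+\frac12\sum_{i<j\text{ in the same class}}|a_{ij}|(x_i-x_j)^2,$$

and consider the plane on which $x_i=x$ for $i\in S$ and $x_j=y$ for $j\in S'$.

If $A$ is not balanced, we may assume that $a_{12}=-W$ with $W=\nu_0(A)$. Put

$$f=Wg(x_1,x_2)+\big(q(x)-a_{12}x_1x_2\big)+J\nu(A)\sum_{i\ge3}x_i,$$

and consider the plane $x_3=\dots=x_n=0$.

In both cases $f$ has the required cross terms, $f^*=0$, and $f$ restricts to $Wg$ on the plane. Every $l\in L_d$ restricts to a member of the class $L_d$ of $Wg$, and restriction can only increase $v(l)$. Hence $\operatorname{gap}_d(f)\ge W\operatorname{gap}_d(g)$. □

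## 3. Limits of the global optimality conditions for problem $(POP)_I$

Until the end of Theorem 3.2, let $1\le k\le J$ and

$$d=2k,\qquad s=J+1-k,\qquad\lambda=\log\frac{2J+2+d}{2J+2-d}=\log\Big(1+\frac{2k}s\Big).$$

Since $\lambda=2\operatorname{artanh}\frac k{J+1}$ and $ks\ge J$, we have

$$\frac kJ\le\lambda\le\frac{2k}s\le\frac{2k^2}J.\tag{3}$$

For $t\in G$ define

$$\beta_t=\max\{S'(0)\mid S\in\mathcal P_k,\ S(0)=0,\ |S|\le1\text{ on }G-t\}.$$

A *stencil at $t$* is a real vector $w=(w_j)_{j\in G-t}$ such that $w_0=1$ and $\sum_jw_jQ(j)=0$ for all $Q\in\mathcal P_{k-1}$. Writing $S(z)=zQ(z)$, we obtain from linear programming duality

$$\beta_t=\min\{B(w)\mid w\text{ is a stencil at }t\},\qquad B(w)=\sum_{j\ne0}\frac{|w_j|}{|j|}.\tag{4}$$

We first estimate $\beta_t$, and then show that $1/\beta_t$ governs the approximation of $|x-t|$.

**Proposition 1.** *For every $t\in G$, $\beta_t\ge c\lambda$.*

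*Proof.* Let $r$ be the largest odd integer not exceeding $k$. The polynomials $\pm T_r(z/J)$ show that $\beta_t\ge k/(2J)$. By (3), this suffices when $\rho=J/s$ is bounded by an absolute constant. So let $\rho$ be large. Then $J$ is large and $k\ge J/2$. As $\lambda\le\log(2J+1)$, we may also assume that $\beta_t\le\log J$.

Take an optimal stencil $w$ in (4). Then $\sum|w_j|\le1+J\log J\le J^2$. The polynomial $W(u)=\sum_jw_ju^{j+t}$ has degree at most $J$ and a zero of order at least $k$ at $1$. Thus $W(u)=(1-u)^kR(u)$ with $\deg R\le s-1$.

Put $\delta=\rho^{-1/4}$ and $u_j=-\exp(\mathrm i\delta j/(2s))$ for $0\le j<s$. Then

$$|R(u_j)|\le J^2\big(2\cos(\delta/4)\big)^{-k},\qquad|u_j-u_{j'}|\ge\frac{\delta|j-j'|}{\pi s}.$$

On the unit circle, the moduli of the Lagrange polynomials of these nodes have sum at most

$$\Big(\frac{2\pi s}\delta\Big)^{s-1}\sum_{j=0}^{s-1}\frac1{j!\,(s-1-j)!}=\frac{(4\pi s/\delta)^{s-1}}{(s-1)!}\le\Big(\frac{4\pi e}\delta\Big)^s.$$

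Let $|\theta|\le\pi-\delta$. Then $|1-e^{\mathrm i\theta}|\le2\cos(\delta/2)$, and $\cos(\delta/2)/\cos(\delta/4)\le\cos(\delta/4)\le e^{-\delta^2/32}$. Since $k\delta^2\ge s\sqrt\rho/2$ and $J=s\rho\le(e\rho)^s$, it follows for large $\rho$ that

$$|W(e^{\mathrm i\theta})|\le J^2\Big(\frac{4\pi e}\delta\Big)^se^{-k\delta^2/32}\le\big(4\pi e^3\rho^{9/4}e^{-\sqrt\rho/64}\big)^s\le\frac1\pi.$$

Let $F(\theta)=\sum_{j\ne0}(w_j/j)\sin j\theta$. We have $F(0)=0$ and $F'(\theta)+1=\operatorname{Re}\big(e^{-\mathrm it\theta}W(e^{\mathrm i\theta})\big)$. Hence $F(\theta)\le1-\theta\le-1$ on $[\pi-1,\pi-\delta]$. Because $\big|\int_\delta^1\tau^{-1}\sin j\tau\,d\tau\big|\le2$ for every $j$, we get

$$\frac14\log\rho=\int_\delta^1\frac{d\tau}\tau\le\Big|\int_\delta^1F(\pi-\tau)\frac{d\tau}\tau\Big|\le2\beta_t.$$

Finally, $\lambda\le\log(1+2\rho)\le2\log\rho$. □

For a stencil $w$ and $y>0$, put

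$$\Phi_w(y)=\sum_jw_j\frac{\mathrm iy}{\mathrm iy-j}.$$

**Proposition 2.** *Let $t=\lfloor J/2\rfloor$.*

(a) *Some stencil at $t$ satisfies $B(w)\le C\lambda$ and $\operatorname{Re}\big(\Phi_w(y)^2\big)\ge-1$ for all $y>0$.*

(b) *Some stencil at $t$ satisfies $\sum_j|w_j|\le C\sqrt{J/s}$.*

*Proof.* Let $N$ be an integer with $k\le2N$. Let $r$ be the largest odd integer with $2(r-1)\le2N-k$, so that $r\ge(2N+1-k)/4$. For $|j|\le N$ put

$$w_j=(-1)^j\frac{\binom{2N}{N+j}}{\binom{2N}N}\Big(\frac{T_r(u_j)}{ru_j}\Big)^2,\qquad u_j=\frac j{2\sqrt{Nr}}.$$

The last factor is an even polynomial in $j$ of degree $2r-2$, with value $1$ at $0$. A difference of order $2N$ annihilates $\mathcal P_{2N-1}$, so $w$ annihilates $\mathcal P_{k-1}$.

The quotient of binomial coefficients equals $\prod_{i=1}^{|j|}\big(1-\frac{2i-1}{N+i}\big)$, which is at most $e^{-j^2/(2N)}$. Also, $|T_r(u)|\le\min\{1,r|u|\}\,e^{ru^2}$ for real $u$. For $|u|\le1$ this holds because $r$ is odd, and for $|u|>1$ it follows from $|T_r(u)|\le(2|u|)^r$. The two exponentials cancel, and we get

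$$|w_j|\le\min\{1,\gamma^2/j^2\},\qquad\gamma=4\sqrt{\frac N{2N+1-k}}\ge2.$$

Thus $\sum|w_j|\le C\gamma$ and $B(w)\le C\log\gamma$. Since $w$ is even, $\Phi_w$ is real.

If $k\le2t$, take $N=t$. Then $2N+1-k\ge s/2$, so $\gamma\le4\sqrt{J/s}$. This proves (b). It also proves (a) when $k>t$, since then $\lambda\ge\log(1+J/s)$.

For (a) when $k\le t$, take $N=k$, so that $\gamma\le4$. Move the weight $w_j$ to the node $\mu j$, where $\mu=\lfloor t/k\rfloor\ge J/(6k)$. This gives an even stencil with $B(w)\le Ck/J\le C\lambda$.

The remaining case is $k=J=2t+1$, in which $s=1$ and $\lambda=\log(2J+1)$. Take $w_j=(-1)^j\binom J{t+j}/\binom Jt$. Then $|w_j|\le1$, so $B(w)\le C\lambda$, and $\sum|w_j|=2^J/\binom Jt\le C\sqrt J$. Partial fractions give $\Phi_w(y)=\prod_{j\in G-t,\,j\ne0}(1-\mathrm iy/j)^{-1}$. Hence $|\Phi_w(y)|\le1$. □

The next two propositions both use the identity

$$|z|=\frac2\pi\int_0^\infty\frac{z^2}{y^2+z^2}\,dy=\frac2\pi\int_0^\infty\Big(1+y\operatorname{Im}\frac1{\mathrm iy-z}\Big)dy\qquad(z\in\mathbb R).\tag{5}$$

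**Proposition 3.** *For every $t\in G$, some $H\in\mathcal P_{2k}$ satisfies $H(z)\ge|z|$ on $\mathbb R$ and $H(j)\le|j|+2/\beta_t$ on $G-t$.*

*Proof.* Let $S$ attain $\beta=\beta_t$. If $S$ has a factor $1+bz+b'z^2$ with nonreal zeros, replace that factor by $(1+bz/2)^2$. This preserves $S'(0)$ and does not increase $|S|$ on $\mathbb R$. We may therefore assume that all zeros of $S$ are real, and then $|S(\mathrm iy)|\ge\beta y$.

For $y>0$ and real $z$, put

$$Q_y(z)=1+y\operatorname{Im}\frac{1-S(z)^2/S(\mathrm iy)^2}{\mathrm iy-z}+\frac{S(z)^2}{|S(\mathrm iy)|^2}.$$

The numerator of the first fraction vanishes at $z=\mathrm iy$, so $Q_y\in\mathcal P_{2k}$. Since $|y/(\mathrm iy-z)|\le1$,

$$0\le Q_y(z)-\frac{z^2}{y^2+z^2}\le\frac{2S(z)^2}{\beta^2y^2}.$$

Define
$$H(z)=\frac2\pi\Big(\frac1\beta+\int_{1/\beta}^\infty Q_y(z)\,dy\Big).$$
The integral converges for every real $z$, so $H\in\mathcal P_{2k}$. By (5),
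$$0\le H(z)-|z|\le\frac2{\pi\beta}\big(1+2S(z)^2\big).$$
On $G-t$ the right side is less than $2/\beta$. □

**Proposition 4.** *Let $w$ be a stencil at $t$ with $\operatorname{Re}\big(\Phi_w(y)^2\big)\ge-1$ for all $y>0$. If $H\in\mathcal P_{2k}$ satisfies $H(z)\ge|z|$ on $\mathbb R$ and $H(j)\le|j|+\varepsilon$ on $G-t$, then $\varepsilon\ge c/B(w)$.*

*Proof.* We construct two spectral measures, one of them on the grid, that agree on $\mathcal P_{2k}$ but differ on $|z|$.

Write $B=B(w)>0$ and $\Phi=\Phi_w$. Extend $w$ by zero to $\mathbb Z$, and let $I=\{j\mid|w_j|+|w_{-j}|>0\}$. Define $u,\psi\in\mathbb R^I$ by

$$u_0=1,\qquad u_j=\sqrt{B|j|\,(|w_j|+|w_{-j}|)}\quad(j\ne0),\qquad\psi_j=\frac{w_j}{u_j}.$$

Then $u$ is even, $\psi$ is supported on $G-t$, and

$$\|\psi\|^2\le2,\qquad\sum_{j\ne0}\frac{u_j^2}{j^2}=2B^2.$$

Let $D=\operatorname{diag}(j)_{j\in I}$ and $\tau=1/(100B)$. Consider the symmetric matrices

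$$M_0=\begin{pmatrix}D&0\\0&0\end{pmatrix},\qquad M=\begin{pmatrix}D&\tau u\\\tau u^T&0\end{pmatrix},$$

and extend $\psi$ by a last coordinate $0$. For $0\le r<k$ we have $u^TD^r\psi=\sum w_jj^r=0$. By induction, $M^r\psi=M_0^r\psi$ for $r\le k$. Hence $\psi^TH(M)\psi=\psi^TH(M_0)\psi$. The assumptions on $H$ and the spectral theorem now give

$$\Delta:=\psi^T|M|\psi-\psi^T|M_0|\psi\le\psi^T\big(H(M_0)-|M_0|\big)\psi\le2\varepsilon.\tag{6}$$

For nonreal $\zeta$, block inversion yields

$$\psi^T\big[(\zeta-M)^{-1}-(\zeta-M_0)^{-1}\big]\psi=\frac{\big(\sum_jw_j/(\zeta-j)\big)^2}{\zeta/\tau^2-\sum_ju_j^2/(\zeta-j)}.$$

Since $u$ is even, the right side at $\zeta=\mathrm iy$ equals $\mathrm i\,\Phi(y)^2/(yE(y))$, where

$$E(y)=1+\frac{y^2}{\tau^2}+\sum_{j\ne0}\frac{u_j^2y^2}{y^2+j^2}.$$

By (5),

$$\Delta=\frac2\pi\int_0^\infty\frac{\operatorname{Re}\big(\Phi(y)^2\big)}{E(y)}\,dy.$$

We have $|\Phi(y)-1|\le By$. So the numerator is at least $1/3$ for $y\le1/(4B)$, and by assumption it is at least $-1$ elsewhere. Moreover $E(y)\le2+2B^2\tau^2\le3$ for $y\le\tau$, and $E(y)\ge y^2/\tau^2$ for all $y$. Therefore

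$$\Delta\ge\frac2\pi\Big(\frac\tau9-4B\tau^2\Big)=\frac{2\tau}\pi\Big(\frac19-\frac1{25}\Big)\ge\frac\tau{25}.$$

With (6), this gives $\varepsilon\ge1/(5000B)$. □

**Theorem 3.1** (Order of the gap). *For all $n\ge2$, $J\ge1$, symmetric $A$, and even $d$ with $2\le d\le2J$,*

$$\frac{c\,\nu_0(A)\,J}{\log\frac{2J+2+d}{2J+2-d}}\le\Gamma_d(A)\le\frac{C\,\nu(A)\,J}{\log\frac{2J+2+d}{2J+2-d}}.$$

*Proof.* For the upper bound, replace each $|x-t|$ in (1) by its majorant from Proposition 3, and add $r_iJ^2\Theta/(8k^4)$. By (2) and Proposition 1, the resulting $h_i\in\mathcal P_d$ satisfies the assumptions of Lemma 2.2 with

$$\varepsilon_i=r_i\Big(\frac{CJ}\lambda+\frac{J^2}{8k^4}\Big).$$

By (3), $J^2/k^4\le2J/\lambda$. Summing over $i$ and using $\sum r_i=2\nu(A)$ gives the bound.

For the lower bound, take $t=\lfloor J/2\rfloor$, and let $\omega\in\mathcal P_J$ interpolate $|z|$ on $G-t$. Lemma 2.3 and Propositions 2(a) and 4 give $\operatorname{gap}_d(g_\omega)\ge cJ/\lambda$. Now apply Lemma 2.4. □

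**Remark 1.** The objective used for the lower bound does not depend on $d$. Thus the single two-variable problem with values
$$\frac J2|x-t|+(x-t)\Big(\frac J2-y\Big),\qquad t=\lfloor J/2\rfloor,$$
on $G^2$ is a worst case, up to an absolute factor, at every degree. It has the form $(POP)_I$ with $m\le\max\{J,2\}$.

We next turn to objectives of degree two.

**Theorem 3.2** (Quadratic objectives). *Under the assumptions of Theorem 3.1,*

$$c\,\nu_0(A)\Big(\frac{J^2}{d^2}+2J+2-d\Big)\le\Gamma_d^Q(A)\le C\,\nu(A)\Big(\frac{J^2}{d^2}+J\Big).$$

*Proof.* *Upper bound.* Fix $i$ and drop the index. Let $\varphi^\circ$ agree with $\varphi$ on $[0,J]$, with its first and last affine pieces continued to all of $\mathbb R$. Then $\varphi\le\varphi^\circ+Jr\operatorname{dist}$. By (2) and Lemma 2.2, it suffices to find $h^\circ\in\mathcal P_2$ with

$$h^\circ\ge\varphi^\circ\ \text{ on }\mathbb R,\qquad h^\circ\le p+Jr\ \text{ on }G.$$

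If $\varphi^\circ$ is affine, take $h^\circ=\varphi^\circ$. Otherwise the coefficient $\alpha$ of $x^2$ in $p$ is positive, and some $\sigma\in I$ is a subgradient of $\check p$ at an interior grid point $t$.

Suppose first that $\alpha\le Jr$. Each affine piece of $\varphi^\circ$ lies below $p$ on $G$, and its slope lies between the smallest and largest slopes of $\check p$ on $[0,J]$. By convexity it lies below $p$ on $\mathbb Z$, and hence below $p+\alpha/4$ on $\mathbb R$. So we take $h^\circ=p+\alpha/4$.

If $\alpha>Jr$, put $z=x-t$ and
$$h^\circ=p(t)+\sigma z+\tfrac12Jr(z^2+1).$$
Then $\varphi^\circ\le p(t)+\sigma z+Jr|z|\le h^\circ$. Since $|\sigma-p'(t)|\le\alpha$, for integer $z$ we have
$$p(t+z)-p(t)-\sigma z\ge\alpha(z^2-|z|)\ge\tfrac12Jr(z^2-1).$$
Thus $h^\circ\le p+Jr$ on $G$.

*Lower bound.* By Lemma 2.4, it suffices to find $\omega\in\mathcal P_2$ with $\operatorname{gap}_d(g_\omega)\ge c\max\{s,J^2/k^2\}$.

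First take $t=\lfloor J/2\rfloor$ and $\omega(z)=z^2$. Let $H,\varepsilon$ be as in Lemma 2.3. We claim that $\varepsilon\ge cs/J$, and we may assume $\varepsilon\le1$. The polynomials $H(z)\pm z$ are nonnegative on $\mathbb R$, so they equal $|Y_\pm(z)|^2$ for complex polynomials $Y_\pm$ of degree at most $k$. We have $|Y_\pm(0)|\le\sqrt\varepsilon$, and $|Y_\pm(j)|\le\sqrt3\,|j|$ for nonzero $j\in G-t$. Applying the stencil of Proposition 2(b) to $(Y_\pm(z)-Y_\pm(0))/z$ gives $|Y_\pm'(0)|\le C\sqrt{J/s}$. Differentiating $|Y_+|^2-|Y_-|^2=2z$ at $0$ now gives $2\le C\sqrt{\varepsilon J/s}$. This proves the claim, so the gap is at least $cs$.

If $8k^2>J$, then $J^2/k^2\le16s$, as one sees by treating $k\le J/2$ and $k>J/2$ separately. In this case we are done.

If $8k^2\le J$, take also $t=0$ and $\omega(z)=z$. Lemma 2.3 gives $H_1=H-z\in\mathcal P_{2k}$ with $H_1\ge|z|-z$ on $\mathbb R$ and $H_1\le\varepsilon$ on $G$. We argue as Ehlich and Zeller do [7]. Let $K=\max_{[0,J]}H_1$. Markov's inequality gives $|H_1'|\le8k^2K/J\le K$ on $[0,J]$. Hence $K\le\varepsilon+K/2$, that is, $K\le2\varepsilon$. Chebyshev's growth bound then gives

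$$\frac{2J}{k^2}\le H_1\Big(-\frac J{k^2}\Big)\le2\varepsilon\,T_{2k}\Big(1+\frac2{k^2}\Big)\le2\varepsilon\cosh4.$$

So this problem has gap at least $cJ^2/k^2$. □

**Remark 2.** For each fixed $\eta>0$, the two bounds in Theorem 3.2 have the same order in $d$ and $J$ when $d\le(2-\eta)J$. We do not determine the order of $\Gamma_d^Q(A)$ as $d/J\to2$.

It remains to describe what happens from degree $2J+2$ on. Here the usual penalty argument applies, and only ties between minimizers can prevent a certificate.

**Theorem 3.3** (Exactness). *If $d\ge2J+2$, then $\operatorname{gap}_d(f)=0$ for every problem $(POP)_I$. Moreover, for a global minimizer $\bar x$ the following are equivalent.*

(i) *$[SC]_d$ holds at $\bar x$ for some $d$.*

(ii) *$[SC]_{2J+2}$ holds at $\bar x$.*

(iii) *Whenever two global minimizers $x,y$ have $x_i=y_i$, they have $(Ax)_i=(Ay)_i$.*

*Proof.* Assume (i). By Lemma 2.1(i), the gradient of $f-l$ vanishes at every global minimizer $x$. Thus $\partial_iq(x)=-h_i'(x_i)$, which gives (iii).

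Assume (iii). Hermite interpolation gives $h_i\in\mathcal P_{2J+1}$ with $h_i=p_i$ on $G$ and $h_i'(x_i)=-\partial_iq(x)$ for every global minimizer $x$. Put

$$F=\sum_ih_i(x_i)+q(x)-f^*,\qquad\Pi=\sum_i\prod_{j\in G}(x_i-j)^2.$$

At a global minimizer, $F$ and its gradient vanish, while $\Pi$ has a positive definite Hessian. Near the other points of $U$, $F$ is positive. At infinity, $F/\Pi\to0$. Hence $F/\Pi$ is bounded below on $\mathbb R^n\setminus U$, and $F+K\Pi\ge0$ on $\mathbb R^n$ for some $K$. The function $l=\sum(p_i-h_i)-K\Pi$ belongs to $L_{2J+2}$, vanishes on $U$, and has $v(l)=f^*$. This proves (ii), and (ii) implies (i).

A unique minimizer always satisfies (iii). The statement about the gap therefore follows from Lemma 2.1(iii) as $\eta\to0$. □

**Corollary 1.** *Fix the off-diagonal entries of $A$, not all zero. Then $[SC]_d$ holds at the minimizer of every problem $(POP)_I$ with these entries and a unique global minimizer if and only if $d\ge2J+2$. The same is true if only quadratic objectives are considered.*

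*Proof.* Sufficiency follows from Theorem 3.3. If $d\le2J+1$, Theorem 3.2 and Lemma 2.1(ii) give a quadratic problem with positive gap. By Lemma 2.1(iii), its minimizer can be made unique while the gap stays positive. □

Finally, one may ask what can be gained by leaving polynomials altogether. Replace $\mathcal P_d$ in the definition of $L_d$ by a linear space $V$ of functions on $\mathbb R$ that contains the affine functions, and call the worst gap $\Gamma_V(A)$. Lemmas 2.2 and 2.3 hold for $V$ with the same proofs, with $H$ regarded as a function of $x$.

**Theorem 3.4** (Other separable families). *Let $n=2$, $a_{12}=-1$, and let $D$ be an integer with $6\le D\le(J-1)/2$. Then*

$$c\,J^2D^{-3/2}\le\inf_{\dim V\le D}\Gamma_V(A)\le C\,J^2D^{-3/2}.$$

*Proof.* Suppose that $\Gamma_V(A)<J\varepsilon/2$. By Lemma 2.3, for each $t\in G$ some $H_t\in V$ satisfies $0\le H_t(x)-|x-t|\le\varepsilon$ on $G$. Let $\mu=\lfloor J/(2D+1)\rfloor$. Consider the matrix with entries
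$$(H_{t-\mu}-2H_t+H_{t+\mu})(x),\qquad t,x\in\{\mu,2\mu,\dots,2D\mu\}.$$
It has rank at most $D$, and it equals $2\mu I+E$, where all entries of $E$ have modulus at most $2\varepsilon$. Its kernel has dimension at least $D$, so $4\mu^2D\le\|E\|_F^2\le16D^2\varepsilon^2$. This gives the lower bound.

For the upper bound we use Gluskin's width estimate (see [13, Chapter VII]). It states that for $N\ge2$, some $N$-dimensional subspace of $C[0,1]$ lies within uniform distance $CN^{-3/2}$ of every $u\in C^2[0,1]$ with $\int_0^1|u''|\le1$. By passing to a limit, this also holds for the functions $\frac12|x-t|$. Take $N=D-4$, rescale to $[0,J]$, extend the functions by their endpoint values, and adjoin $1$, $x$, $\operatorname{dist}$ and $\operatorname{dist}^2$. In this space every $|x-t|$, $t\in G$, has a majorant on $\mathbb R$ with error at most $CJD^{-3/2}$. Now apply (1) and Lemma 2.2. □

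## 4. Numerical examples

The examples show a case where a higher degree helps, a case where nothing is gained before the threshold, and a case where no degree gives a certificate.

**Example 1.** Let $J=1$ and $f(x,y)=4xy+x+y$. The only global minimizer is $(0,0)$. Condition $[SC1]$ would require $\begin{pmatrix}1&2\\2&1\end{pmatrix}\succeq0$, so it fails.

Put $h(x)=x^2+3x^2(x-1)^2$ and $l=x+y-h(x)-h(y)$. Then $l$ vanishes on $U$, and $f-l=h(x)+h(y)+4xy$. This is clearly nonnegative when $xy\ge0$. When $y<0<x$ it is at least $x^2+4y^2+4xy\ge0$, and the remaining case is symmetric. Hence $[SC]_4$ holds at $(0,0)$.

**Example 2.** Let $J$ be arbitrary and $f(x,y)=(x-y)(x-y-1)$. This convex quadratic has $f^*=0$, and its minimum over $\mathbb R^2$ is $-1/4$. We show that

$$\operatorname{gap}_d(f)=\tfrac14\qquad\text{for }2\le d\le2J+1.$$

The choice $l=0$ gives $v(l)=-1/4$. Conversely, by Lemma 2.1(ii) it suffices to consider $l=l_1(x)+l_2(y)$ with $l_1,l_2\in\mathcal P_{2J}$. Let $N$ be binomial with parameters $2J+1$ and $1/2$. Let $X$ be $N/2$ conditioned on $N$ being even, and let $Y$ be $(N-1)/2$ conditioned on $N$ being odd. Both take values in $G$. A difference of order $2J+1$ annihilates $\mathcal P_{2J}$, so $\mathbb E\,l_2(X-\frac12)=\mathbb E\,l_2(Y)$. Therefore

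$$\min_Ul\le\mathbb E\,l\big(X,X-\tfrac12\big),\qquad\inf_{\mathbb R^2}(f-l)\le-\tfrac14-\mathbb E\,l\big(X,X-\tfrac12\big).$$

Thus no degree below $2J+2$ improves on the continuous relaxation, while degree $2J+2$ closes the gap.

**Example 3.** Problem $(EP1)$ of [14] has $J=2$ and $q=2x_1x_2-x_1x_3+2x_2x_3$. The values of $p_1,p_2,p_3$ at $0,1,2$ are

$$(0,\ 5.5,\ 40),\qquad(0,\ -4,\ 4),\qquad(0,\ -1.5,\ -40).$$

Its global minimizers are $\bar x=(0,1,2)^T$ and $\bar y=(0,0,2)^T$, both with value $-40$. They have the same first coordinate, but $(A\bar x)_1=0$ and $(A\bar y)_1=-2$. By Theorem 3.3, $[SC]_d$ fails at both points for every $d$, although the gap is zero for $d\ge6$.

It is stated in [14] that $[SC1]$ holds at $\bar x$. This comes from an arithmetic slip: formula (6) of that paper gives $\alpha_{\bar x_2}=-1$ rather than $3$.
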